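# Critical penalty for automatic grouping by smooth-thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract:** Smooth-threshold grouping fuses regression coefficients whose initial estimates are close. Tuning it by BIC is consistent when the number $d$ of coefficients is fixed. We ask how fast $d$ may grow with the sample size $n$. We consider a Gaussian linear model with known variance, a well-conditioned design, and a bounded number of well-separated groups of comparable sizes.

The smallest penalty per group that gives consistency has order $(\log d)^2$, and not the order $\log d$ familiar from variable selection. The constant $1/2$ is sufficient for every such design. It is exact for the orthonormal design with weight exponent $\gamma\ge1$, in which case the consistency of BIC ends at $d=\exp\{(1+o(1))\sqrt{2\log n}\}$. For $\gamma<1$ shrinkage can lower the constant, and we determine by how much. When $d$ grows like a power of $n$, the BIC-tuned estimator is asymptotically no more accurate than least squares. The results extend to Wald-type losses under a Gaussian coupling condition.

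**AMS 2000 subject classifications:** Primary 62J07; secondary 62F12, 62G30.

**Keywords and phrases:** Automatic grouping, BIC, single linkage, smooth-thresholding, spacings.

## 1. Introduction

Regression models with categorical predictors and their interactions often contain many coefficients but few distinct coefficient values. Grouping equal coefficients [3, 8, 9] can then reduce the squared estimation error from order $d/n$ to order $1/n$. The benefit is largest when the groups are large, so it matters whether the amount of grouping can still be chosen from the data in that situation.

Ueki and Kawasaki [13], extending [12], join two coefficients when their initial estimates differ by at most a threshold, and pull the remaining pairs together by a weighted ridge penalty. The threshold is chosen by BIC, which they show to be consistent for fixed $d$. Since equality is transitive, a whole chain of close estimates is fused, even if its ends are far apart. This paper asks what chaining does to BIC, and how many parameters the procedure can consequently handle.

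For variable selection, the penalty must grow with $\log d$ [2, 4, 6], and the modified BIC of [14] is a common choice for diverging $d$. Less is known for grouping. The closest result that we know is due to Maj-Kańska, Pokarowski and Prochenka [9]. They select a model on an agglomerative clustering path, single linkage included, and prove consistency when the penalty is of larger order than $d$. They allow unknown variance and more general designs than we do. For a complete linkage method, Nowakowski et al. [10] control underfitting with a logarithmic penalty and leave overfitting open. Ke, Fan and Wu [8] also segment initial estimates at large gaps, and prove oracle properties for suitably prescribed tuning parameters.

We show that on the smooth-threshold path the critical penalty is of order $(\log d)^2$, for well-conditioned designs with boundedly many large, well-separated groups. We find the best constant that is valid for all these designs. We also describe the selected model when the penalty is too small, and locate a second threshold below which grouping gives no first-order gain in accuracy.

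The proofs concern spacings of Gaussian samples. The largest spacing was studied in [5], the largest spacing component of the sample variance in [15], and the central connected component of a planar Gaussian sample in [1]. Our problem needs the number of large spacings and the position of the innermost one jointly, at all thresholds and for correlated coordinates.

## 2. Methodology

### 2.1. Grouping by smooth-thresholding

Consider a linear model with $d\le n$ predictors and standard normal errors. Let $X$ be the design matrix, $\Omega=X^TX/n$ and $\Sigma=\Omega^{-1}$. The initial estimate is the least squares estimate $x\sim N(\theta^*,\Sigma/n)$. We write $\|v\|$ for the Euclidean norm and $\|v\|_\Omega^2=v^T\Omega v$.

Fix $\gamma>0$. For $\lambda\ge0$, join $j$ and $k$ if $|x_j-x_k|^{1+\gamma}\le\lambda$, and call the connected components *blocks*. Let $V_\lambda$ be the space of vectors that are constant on each block. The smooth-threshold estimator, without thresholding toward zero, is

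$$
\hat\theta_\lambda=\mathop{\rm argmin}_{\theta\in V_\lambda}\Big\{\|x-\theta\|_\Omega^2+\tau\sum_{j<k}\hat w_{jk}(\theta_j-\theta_k)^2\Big\},\qquad \hat w_{jk}=\frac{\lambda}{|x_j-x_k|^{1+\gamma}-\lambda},
$$

where the sum is over pairs in different blocks. The factor $\tau$ records how the loss is normalized. We treat two cases.

* **Case I:** $0\le\tau\le1/d$. This includes the summed estimating function of [13, Section 2.1], for which $\tau=1/n$, and the unpenalized refit $\tau=0$.
* **Case II:** $\tau=1$. This is the normalization of [13, Section 2.3].

### 2.2. Choice of tuning parameter

Given a penalty $\kappa\ge0$, let $\hat\lambda$ minimize

$$
n\|x-\hat\theta_\lambda\|_\Omega^2+\kappa\,{\rm df}_\lambda,\qquad {\rm df}_\lambda=\dim V_\lambda. \tag{2.1}
$$

BIC corresponds to $\kappa=\log n$. The search set may be any set on which the minimum is attained and which contains zero and the breakpoints $|x_j-x_k|^{1+\gamma}$. Thus the shortcut of [13, Section 3.3] is covered. We write $\hat\theta=\hat\theta_{\hat\lambda}$ and $L=\log d$.

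### 2.3. Illustrative example

The following calculation is heuristic and serves only to explain the theorems. Let $\Sigma=I$, $\tau=0$ and $\theta^*=0$. The points $\sqrt n x_j$ have intensity $\rho(t)=d\phi(t)$, where $\phi$ is the standard normal density. Suppose that the threshold is $r=d^{-\beta}$ standard errors.

Most gaps longer than $r$ lie where $r\rho(t)$ is of order one. This is near $|t|=\{2(1-\beta)L\}^{1/2}$, and there are about $2/(r|t|)$ such gaps. The innermost one lies deeper, where $r\rho(t)\approx\log(1/r)=\beta L$. All points beyond it are released from the central block. Hence about $\beta L$ points are released per additional block, and each lowers the loss by about $t^2$. The gain per degree of freedom is therefore

$$2\beta(1-\beta)L^2,$$

which is largest at $\beta=1/2$.

For comparison, splitting the $x_j$ by sign gains $\{2/\pi+o_p(1)\}d$ with one degree of freedom. A search over all partitions thus needs a penalty of order at least $d$. Chaining keeps such splits off the path.

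## 3. Analyzing the method

### 3.1. Oracle property

All limits are taken as $d\to\infty$, with $n$, $\Sigma$, $\theta^*$ and $\kappa$ depending on $d$.

**Assumption 3.1.** *There are constants $A,B\ge1$ such that the eigenvalues of $\Sigma$ lie in $[1/B,B]$, and each of the $K$ distinct values in $\theta^*$ is shared by at least $d/A$ coordinates.*

**Assumption 3.2.** *If $K>1$, let $D$ be $\sqrt n$ times the smallest distance between these values. Then $D\ge L^2$, $D^\gamma\ge\tau d^2$ and $\kappa=o(dD^2)$.*

Suppose that the true values are separated by a fixed constant and $\kappa=\log n$. Then Assumption 3.2 holds in both cases whenever $d=n^{o(1)}$. For $\tau=1/n$ and the choice $\gamma=2$ used in [13], it holds whenever $d=o(n)$.

Let $V^*$ be the space of vectors that are constant on the true groups. The oracle estimator $\hat\theta^o$ minimizes $\|x-\theta\|_\Omega$ over $V^*$. Put $\beta_0=0$ in Case I and $\beta_0=1/(1+\gamma)$ in Case II, and define

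$$
c^*=\max_{\beta_0\le\beta\le1}2\beta(1-\beta)=
\begin{cases}
2\gamma/(1+\gamma)^2&\text{in Case II with }\gamma<1,\\
1/2&\text{otherwise.}
\end{cases}
$$

**Theorem 3.1.** *Suppose that Assumptions 3.1 and 3.2 hold.*

*(i) If $\liminf\kappa/L^2>c^*$, then $P(V_{\hat\lambda}=V^*)\to1$ and $\sqrt n\|\hat\theta-\hat\theta^o\|\to0$ in probability.*

*(ii) If $\limsup\kappa/L^2<c^*/B^6$, then $P({\rm df}_{\hat\lambda}\ge\sqrt d)\to1$.*

The constant in (i) does not depend on the design. For $\Sigma=I$ we may take $B=1$, so it cannot be improved. For other designs the theorem gives the order of the critical penalty, but not its exact constant.

**Corollary 3.1.** *Under the same assumptions, BIC selects the true grouping with probability tending to one if $\limsup\log d/\sqrt{\log n}<1/\sqrt{c^*}$. It does so with probability tending to zero if $\liminf\log d/\sqrt{\log n}>B^3/\sqrt{c^*}$.*

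For $\Sigma=I$ and $\gamma\ge1$ the boundary is thus $\log d\sim\sqrt{2\log n}$. In Case II with $\gamma<1$, shrinkage cancels the gain of the most dangerous splits, and the boundary moves out by the factor $(1+\gamma)/(2\sqrt\gamma)$.

### 3.2. Behavior below the critical penalty

**Theorem 3.2.** *Suppose that Assumptions 3.1 and 3.2 hold, that $\kappa/L^2\to b<c^*$, and that either $\Sigma=I$ or $b=0$. Put $\beta_b=(1+\sqrt{1-2b})/2$. Then*

$$
{\rm df}_{\hat\lambda}=d^{\beta_b+o_p(1)},\qquad n\|\hat\theta-\theta^*\|^2=d^{\beta_b+o_p(1)}.
$$

The transition is therefore discontinuous. For $\Sigma=I$ and $c^*=1/2$, the selected number of groups jumps from $K$ to about $\sqrt d$ as $b$ falls below $1/2$.

The next theorem says when grouping improves on the initial estimate at all.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, in probability,*

$$
\frac{\|\hat\theta-\theta^*\|_\Omega^2}{\|x-\theta^*\|_\Omega^2}\to
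\begin{cases}
1&\text{if }\kappa/(L\sqrt{\log L})\to0,\\
0&\text{if }\kappa/(L\sqrt{\log L})\to\infty.
\end{cases}
$$

Suppose that $d\ge n^\alpha$ for some $\alpha>0$. Then BIC, the penalty $2\log d$ of [6], and their sum all fall in the first case. The penalty $\log n\,\log\log d$ of [14] falls in the second, but it still selects $d^{1-o_p(1)}$ groups. The choice $\kappa=\max\{\log n,(\log d)^2\}$ has the oracle property whenever the two assumptions hold.

Equation (2.2) of [13] can also be read as retaining only the weights between one representative of each block. Discarding weights affects only Lemma A.6(ii) below, which is needed only in Case II with $\gamma<1$. In all other cases the theorems hold under either reading.

### 3.3. General estimating equations

For general estimating equations, $n\|x-\theta\|_\Omega^2$ may be replaced by a Wald-type loss, in both the fit and the criterion.

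**Corollary 3.2.** *Let $x$ be any initial estimator that can be coupled with $z\sim N(0,\Sigma)$ so that $\|\sqrt n(x-\theta^*)-z\|=o_p(1/d)$. Replace $\Omega$ in Section 2 and in $\hat\theta^o$ by a symmetric estimate $\hat\Omega$ with $\|\hat\Omega-\Omega\|=o_p(1/d)$. Then Theorems 3.1–3.3 and Corollary 3.1 remain valid.*

The coupling is mild near the BIC boundary, where $d=n^{o(1)}$. Yurinskii's theorem [11, Chapter 10] couples a sum of independent centered $d$-vectors $\xi_i$ with a Gaussian vector of the same covariance. The distance exceeds $3\delta$ with probability at most $C\Delta(1+|\log\Delta|/d)$, where $\Delta=d\delta^{-3}\sum_iE\|\xi_i\|^3$. Taking $\delta=d^{-2}$ covers asymptotically linear estimators whose influence function has covariance $\Sigma$ and third moment $O(d^C)$, and whose remainder is $O_p(d^Cn^{-c})$.

## Appendix

### Notation and reduction

We write *whp* for "with probability tending to one". The letters $C,c$ denote positive constants, and $\delta,\epsilon\in(0,1)$ are fixed and arbitrarily small.

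Put $y=\sqrt nx=\mu+z$, where $\mu=\sqrt n\theta^*$. We index the path by $r=\sqrt n\lambda^{1/(1+\gamma)}$ and write $V_r$ and $\hat\mu_r=\sqrt n\hat\theta_\lambda$. The weights become $\hat w_{jk}=\{(|y_j-y_k|/r)^{1+\gamma}-1\}^{-1}$. Let $W$ be their Laplacian, so that the penalty is $\tau v^TWv$. Let $P_r$ and $P_*$ be the $\Omega$-orthogonal projections onto $V_r$ and $V^*$. Define

$$
N(r)=\dim V_r-K,\qquad G(r)=\|y-P_*y\|_\Omega^2-\|y-\hat\mu_r\|_\Omega^2.
$$

The selected threshold $\hat r$ maximizes $G(r)-\kappa N(r)$.

Whp, $\max_j|z_j|\le C\sqrt L$ and $\|z\|_\Omega^2\sim d$, and we work on this event. Also $\|P_*z\|_\Omega=O_p(1)$. It follows that $V_r\supset V^*$ for $r\le L$, that $V_L=V^*$, and that $V_r\subset V^*$ for $r\ge L$. Whenever $V_r=V^*$,

$$G(r)=-\|\hat\mu_r-P_*y\|_\Omega^2\le0. \tag{A.1}$$

If two true groups are merged, every $v\in V_r$ has $\|\mu-v\|^2\ge dD^2/(2A)$, so the criterion (2.1) is at least $cdD^2$. At $r=L$ it is $o_p(dD^2)$ by Lemma A.4(iii) below. Such thresholds are therefore whp not selected, and we disregard them.

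### Spacings of the initial estimates

Fix a true group $g$. We attach the subscript $g$ only when several groups appear. With $\sigma_j^2=\Sigma_{jj}$, put

$$
\rho(t)=\sum_{j\in g}\sigma_j^{-1}\phi(t/\sigma_j),\qquad \Lambda(t)=\int_t^\infty\rho,\qquad \nu(r)=\int_{\mathbb R}\rho\,e^{-r\rho}.
$$

Then $\rho(0)\asymp d$ and $-\rho'(t)/\rho(t)=t/\psi(t)$, where $1/\psi(t)$ is a weighted mean of the $\sigma_j^{-2}$. The derivative of this mean with respect to $t^2/2$ is minus a variance. Hence $\psi$ takes values in $[1/B,B]$ and is nondecreasing on $[0,\infty)$.

For $0<s\le\rho(0)$, let $t(s)\ge0$ solve $\rho(t)=s$. Mills' ratio and differentiation give

$$
\Lambda(t)\asymp\frac{\rho(t)}{1+t}\quad(t\ge0),\qquad \frac{\partial\, t(s)^2}{\partial\log s}\in[-2B,-2/B]. \tag{A.2}
$$

**Lemma A.1.** *The following hold uniformly for $r\le1$ with $dr\to\infty$.*

*(i) $\nu(r)\asymp1/\{r\sqrt{\log(dr)}\}$ and $|r\nu'(r)|\le C\nu(r)$.*

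*(ii) If $dr\ge d^\epsilon$, $H\to\infty$, $H\le L^2$ and $a=t(H/r)$, then*
$$B^{-2}-o(1)\le\frac{2\Lambda(a)}{H\nu(r)}\le1+o(1).$$

*Proof.* Put $U=r\rho(0)$ and substitute $h=r\rho(t)$. This gives

$$
\nu(r)=\frac2r\int_0^Ue^{-h}\frac{\psi}{t}\,dh,\qquad 2\Lambda(a)=\frac2r\int_0^H\frac\psi t\,dh,
$$

where $t=t(h/r)$ and $\psi=\psi(t)$. By (A.2), $t^2\asymp\log(U/h)$, so $\int_0^Udh/t\le CU$.

The range $h\in[1/2,1]$ gives the lower bound on $\nu$. Splitting the integral at $h=\sqrt U$ gives the upper bound. Also $|r\nu'(r)|\le C\nu(r/2)$, which proves (i).

For (ii), (A.2) shows that $t(h/r)\sim t(1/r)$ uniformly for $h\in[1/L,L^2]$, and $t(h/r)\ge t(1/r)$ for $h\le1$. The range $h>L^2$ contributes $O(Ue^{-L^2})$ to the first integral. Hence

$$
\frac{2\Lambda(a)}{H\nu(r)}\sim\frac{H^{-1}\int_0^H\psi\,dh}{\int_0^He^{-h}\psi\,dh\big/\int_0^He^{-h}dh}.
$$

The right side is at least $B^{-2}$. It is at most one by Chebyshev's integral inequality, because $\psi$ and $e^{-h}$ are both nonincreasing in $h$. ∎

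To deal with correlation, write $z=\eta+\xi$ with independent $\xi\sim N(0,I/(2B))$ and $\eta\sim N(0,\Sigma-I/(2B))$. Given $\eta$, the $z_j$ are independent, with densities $f_j\le C$. Put $\tilde\rho=\sum_{j\in g}f_j$, so that $E\tilde\rho=\rho$. Let $t_+=t(\sqrt L)$. Then $t_+\asymp\sqrt L$ and $\Lambda(t_+)\asymp1$.

**Lemma A.2.** *Whp the following hold.*

*(i) $\#\{j\in g:z_j>t\}\sim\Lambda(t)$ uniformly over $t\ge0$ with $\Lambda(t)\ge\sqrt L$, and likewise for $-z$.*

*(ii) $\log\tilde\rho$ is $C\sqrt L$-Lipschitz on $|t|\le t_++3$. Moreover $\tilde\rho\sim\rho$ uniformly on $|t|\le t_+$, and $\int_{|t|>t_+}\tilde\rho\le L^{1/4}$.*

*Proof.* A Gaussian vector $\zeta$ with correlation matrix $\Gamma$ satisfies the standard inequality

$$
{\rm var}\sum_jF_j(\zeta_j)\le\|\Gamma\|\sum_j{\rm var}\,F_j(\zeta_j).
$$

Indeed, expansion in Hermite polynomials writes the left side as a sum of quadratic forms in the entrywise powers of $\Gamma$. Each of these powers has norm at most $\|\Gamma\|$ by Schur's product theorem. For both $z$ and $\eta$ we have $\|\Gamma\|\le2B^2$.

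The count in (i) thus has variance at most $C\Lambda(t)$. Apply Chebyshev's inequality on a grid along which $\Lambda$ grows by the factor $1+\delta$. The failure probabilities sum to $O(L^{-1/2})$, and monotonicity fills in the grid.

In (ii), the Lipschitz bound follows from $\max_j|\eta_j|\le C\sqrt L$, and the last claim from Markov's inequality. Also ${\rm var}\,\tilde\rho(t)\le C\rho(t)$. On a grid of mesh $\delta/\sqrt L$, the ratio $\tilde\rho/\rho$ is therefore within $\delta$ of one, except with probability at most $C\delta^{-2}\sum_i1/\rho(t_i)$. The terms with $|t_i|\ge t_+/2$ grow geometrically up to $L^{-1/2}$. The $O(L)$ other terms are at most $d^{-c}$. So the sum tends to zero, and the Lipschitz bounds fill in the grid. ∎

Let $N_g(r)+1$ be the number of blocks inside $g$. Then $N=\sum_gN_g$ for $r\le L$.

**Lemma A.3.** *Each of the following holds whp.*

*(i) $N_g(r)\sim\nu(r)$ uniformly for $\sqrt L/d\le r\le1/L$.*

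*(ii) Put $H(r)=(1+\delta)\log(L^3/r)$ and $a(r)=t(H(r)/r)$, and let $C_0$ be a large constant. For all $C_0L/d\le r\le1/L$, the set $\{j\in g:|z_j|\le a(r)\}$ lies in one block.*

*(iii) Let $r=d^{-\beta+o(1)}$ with $\beta_0<\beta\le1$, and let $a\ge0$ satisfy $1\le r\rho(a)\le(1-\delta)\beta L$, both being non-random. Then there is a set $S$ with*
$$\{j\in g:z_j>a+1/L\}\subset S\subset\{j\in g:z_j>a\},$$
*such that $1_S\in V_r$, $|S|\sim\Lambda(a)$ and $\tau1_S^TW1_S=o(|S|)$. The same holds for $-z$.*

*Proof.* We condition on an $\eta$ satisfying Lemma A.2(ii). An interval is called *empty* if it contains no $z_j$ with $j\in g$.

(i) The number $F(r)=N_g(r)+1$ counts the $j\in g$ for which $(z_j,z_j+r]$ is empty. With $p_k(t)=\int_t^{t+r}f_k\le Cr$, and indices running over $g$,

$$
E\{F(r)\mid\eta\}=\sum_j\int f_j(t)\prod_{k\ne j}\{1-p_k(t)\}\,dt.
$$

Since $r\sqrt L\to0$, the product is $\{1+o(1)\}\exp[-\{1+o(1)\}r\rho(t)]$ uniformly on $|t|\le t_+$. The remaining range contributes at most $L^{1/4}$, whereas $\nu(r)\ge c\sqrt L$. By Lemma A.1(i), $E\{F(r)\mid\eta\}\sim\nu(r)$. The same holds at $r/2$.

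Deleting a point changes $F(r)$ by at most one. It changes it only if the point has an empty interval of length $r/2$ on one side, and there are at most $2F(r/2)$ such points. The Efron–Stein inequality bounds the variance by the expected sum of these squared changes, so

$${\rm var}\{F(r)\mid\eta\}\le2E\{F(r/2)\mid\eta\}\le C\nu(r).$$

On a geometric grid of ratio $1+\delta$ we have $\sum_i1/\nu(r_i)=O(L^{-1/2})$. Chebyshev's inequality, monotonicity of $F$ and Lemma A.1(i) complete the proof.

(ii) Take a geometric grid of ratio $1+\epsilon$. Suppose that the claim fails at some $r\in[r_i,r_{i+1}]$. Since $a(\cdot)$ is increasing, $[-a(r_{i+1}),a(r_{i+1})]$ then contains an empty interval of length $(1-\epsilon)r_i$ with left endpoint in $\epsilon r_i\mathbb Z$.

There are $O(\sqrt L/r_i)$ such intervals. If $\epsilon$ is small relative to $\delta$, each is empty with probability at most

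$$
\exp\Big\{-\frac{1-\epsilon-o(1)}{1+\epsilon}H(r_{i+1})\Big\}\le r_{i+1}L^{-3}.
$$

Summing over the $O(L)$ grid points proves (ii).

(iii) Place $d^{\beta+o(1)}$ disjoint cells of length $(1+\delta/2)r$ in $[a,a+1/L]$. Each is empty with probability at least $d^{-(1-\delta/2)\beta}$. These events are pairwise negatively correlated, because $1-p-p'\le(1-p)(1-p')$. Chebyshev's inequality gives an empty cell whp.

Let $S$ be the set of indices in $g$ above this cell. Then $1_S\in V_r$. By Lemma A.2(i) and (A.2), $|S|\sim\Lambda(a)=d^{\beta+o(1)}$.

Now $1_S^TW1_S=\sum_{j\in S,k\notin S}\hat w_{jk}$, and each term is at most $C(r/|y_j-y_k|)^{1+\gamma}$. Pairs at distance greater than one, which include all pairs from different groups, contribute at most $C|S|dr^{1+\gamma}$. Since $\beta>\beta_0$, we have $\tau dr^{1+\gamma}\to0$.

The other pairs lie in $[a-1,a+2]$, where $r\tilde\rho\le Le^{C\sqrt L}$. By Chernoff's bound and a union bound, whp every subinterval of length $r$ contains at most $d^{o(1)}$ points. Number consecutive intervals of length $r$ by $p=0,1,\dots$ above the empty cell and by $q=0,1,\dots$ below it. These pairs contribute at most

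$$
d^{o(1)}\sum_{p+q\le1/r}(p+q+1)^{-1-\gamma}=d^{\beta\max(1-\gamma,0)+o(1)}=o(|S|).\qquad∎
$$

### The gain along the path

**Lemma A.4.** *Let $r\le L$ and $u=\hat\mu_r-\mu$.*

*(i) $G(r)\le\|P_rz\|_\Omega^2$ and $G(r)\le2\|u-P_*u\|_\Omega\|P_rz\|_\Omega$.*

*(ii) $u=u^0+u^1$, where $\|u^1\|_\Omega\le Cr^{1+\gamma}d^{-1/2}$ and $\|u^0\|_\Omega^2+\tau u^{0T}Wu^0\le\|P_rz\|_\Omega^2$.*

*(iii) $G(L)=o_p(1)$. For $r\le1$ and every $v\in V_r$,*
$$\|y-\hat\mu_r\|_\Omega^2\le\|z-v\|_\Omega^2+\tau v^TWv+C.$$

*Proof.* The first bound in (i) holds because $u\in V_r$. The second follows by expanding the right side of $\|z-u\|_\Omega^2\ge\|(I-P_*)(z-u)\|_\Omega^2$.

The vector $u$ minimizes $\|z-v\|_\Omega^2+\tau v^TWv+2\tau v^TW\mu$ over $V_r$. Let $u^0$ be the minimizer without the last term. The normal equations give the bound on $u^0$, and also $\|u^1\|_\Omega\le C\tau\|W\mu\|$.

Only pairs from different groups contribute to $W\mu$, and for these $\hat w_{jk}\le C(r/|\mu_j-\mu_k|)^{1+\gamma}$. Hence

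$$\tau\|W\mu\|\le C\tau d^{3/2}r^{1+\gamma}D^{-\gamma}\le Cr^{1+\gamma}d^{-1/2}.$$

This proves (ii). The inequality in (iii) follows from the minimality of $u^0$ and $\|z-u^0\|_\Omega\le\|z\|_\Omega\le\sqrt{2d}$.

At $r=L$, comparison with $v=P_*z$ gives

$$\|u^0-P_*z\|_\Omega^2\le C\tau d(L/D)^{1+\gamma}\|P_*z\|_\Omega^2=o_p(1).$$

Together with (ii) and (A.1), this yields $G(L)=o_p(1)$. ∎

Lowering $r$ to the nearest breakpoint leaves $V_r$ unchanged and decreases all weights. So the bounds in (iii) remain valid at that breakpoint. We may therefore use any convenient $r$ as a competitor to $\hat r$.

**Lemma A.5.** *Let $\beta$ be $\log(1/r)/L$, truncated to $[0,1]$. Uniformly in $0\le r\le L$,*

$$\|P_rz\|_\Omega^2\le\{2\beta(1-\beta)+o_p(1)\}L^2\max\{N(r),1\}.$$

*Proof.* We begin with the union bound used in Gaussian model selection [2]. For a set $S$ of size $M$, let $P_S$ be the projection onto the span of $V^*$ and the vectors supported on $S$. Then $\|P_Sz\|_\Omega^2$ is chi-square with at most $M+K$ degrees of freedom.

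Gaussian concentration [7] gives $P(\chi_p>\sqrt p+\sqrt{2s})\le e^{-s}$. Take $s=M\log(ed/M)+\log(LM^2)$ and sum over all $S$. Whp, for all $S$ with $M\ge\sqrt L$,

$$
\|P_Sz\|_\Omega^2\le CM\log(ed/M), \tag{A.3}
$$

and $C$ may be replaced by $2+o(1)$ when $d/M\to\infty$.

Let $L^{3/2}/d\le r\le1/L$, and take $S=\bigcup_g\{j\in g:|z_j|>a_g(r)\}$. Lemma A.3(ii) gives $\|P_rz\|_\Omega\le\|P_Sz\|_\Omega$. Here $H=H(r)=(1+\delta)\beta L+O(\log L)$, and $a_g(r)^2\asymp\log(dr)$ by (A.2). Lemmas A.1(i), A.2(i) and A.3(i) give

$$
M\sim\sum_g2\Lambda_g\{a_g(r)\}\asymp\frac{H}{r\sqrt{\log(dr)}}\asymp HN(r).
$$

Consequently

$$\|P_rz\|_\Omega^2\le CH\log(dr)\,N(r). \tag{A.4}$$

If $\beta\ge1-\epsilon$, this is at most $C\epsilon L^2N(r)$. If $\beta\le1-\epsilon$, Lemma A.1(ii) gives $M\le\{1+o(1)\}HN(r)$, and $\log(ed/M)\sim(1-\beta)L$. The sharp form of (A.3) then yields

$$\|P_rz\|_\Omega^2\le\{2(1+\delta)\beta(1-\beta)+o(1)\}L^2N(r).$$

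Letting $\epsilon$ and $\delta$ decrease to zero proves the claim on this range.

For $r>1/L$ we have $V_r\subset V_{1/L}$, so (A.4) gives $\|P_rz\|_\Omega^2\le CL^{3/2}\log L=o(L^2)$.

For $r<L^{3/2}/d$, monotonicity and Lemma A.3(i) give $N(r)\ge cd/(L^{3/2}\sqrt{\log L})$. Hence $\|P_rz\|_\Omega^2\le2d=o(L^2)N(r)$. ∎

**Lemma A.6.** *(i) For fixed $\beta\in(\beta_0,1)$ and $r=d^{-\beta}$, we have $N(r)=d^{\beta+o_p(1)}$ and*

$$G(r)\ge\{2\beta(1-\beta)B^{-6}-o_p(1)\}L^2N(r).$$

*(ii) In Case II, $G(r)\le o_p(L^2)\max\{N(r),1\}$ uniformly for $d^{-\beta_0+\epsilon}\le r\le L$.*

*Proof.* (i) The size of $N(r)$ follows from Lemmas A.1(i) and A.3(i). Put $H=(1-\delta)\beta L$ and $a_g=t_g(H/r)$. By (A.2), $a=\min_ga_g$ satisfies $a^2\ge\{2-o(1)\}(1-\beta)L/B$.

Lemma A.3(iii) supplies an upper set $S_g^+$ and a lower set $S_g^-$ in each group. Let $v=\sum_g(1_{S_g^+}-1_{S_g^-})\in V_r$ and $M=\|v\|^2$. By Lemmas A.1(ii) and A.3,

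$$
M\sim\sum_g2\Lambda_g(a_g)\ge\{B^{-2}-o(1)\}HN(r),\qquad \|v\|_\Omega^2+\tau v^TWv\le\{B+o(1)\}M.
$$

Since ${\rm cov}\{(\Omega z)_j,z_j\}=1$, we can write $(\Omega z)_j=z_j/\sigma_j^2+\varepsilon_j$, where $\varepsilon_j$ is independent of $z_j$ and has variance at most $B$. Thus

$$E\sum_g\sum_{j\in g}|\varepsilon_j|\,I(|z_j|>a_g)\le C\sum_g\Lambda_g(a_g),$$

and so $v^T\Omega z\ge Ma/B-O_p(M)$.

Apply Lemma A.4(iii) to the best scalar multiple of $v$. This gives

$$
G(r)\ge\frac{(v^T\Omega z)^2}{\|v\|_\Omega^2+\tau v^TWv}-O_p(1)\ge\{1-o_p(1)\}\frac{Ma^2}{B^3}.
$$

Insert the bounds on $M$ and $a$, and let $\delta$ decrease to zero.

(ii) Every pair from the same group but different blocks has $\hat w_{jk}\ge(r/L)^{1+\gamma}\ge d^{\epsilon-1}$. Pairs in the same block have $v_j=v_k$ for $v\in V_r$. Writing $\bar v_g$ for the mean of $v$ over $g$, we obtain

$$
v^TWv\ge d^{\epsilon-1}\sum_g|g|\sum_{j\in g}(v_j-\bar v_g)^2\ge cd^\epsilon\|v-P_*v\|_\Omega^2\qquad(v\in V_r).
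$$

By Lemma A.4(ii), $\|u-P_*u\|_\Omega\le Cd^{-\epsilon/2}\|P_rz\|_\Omega+o(1)$. Lemmas A.4(i) and A.5 complete the proof. ∎

### Proof of Theorem 3.1

(i) Lemmas A.4(i) and A.5 bound $G(r)/\{L^2N(r)\}$ by $2\beta(1-\beta)+o_p(1)$, uniformly over $r$ with $N(r)\ge1$. If $\beta_0>1/2$, we use Lemma A.6(ii) instead for $\beta\le\beta_0-\epsilon$. In either case

$$G(r)\le\{c^*+o_p(1)\}L^2N(r).$$

Whp, every such $r$ has $G(r)-\kappa N(r)\le-cL^2$, whereas $G(L)=o_p(1)$. Therefore $V_{\hat r}=V^*$ whp. Since $G(\hat r)\ge-o_p(1)$, (A.1) gives $\|\hat\mu_{\hat r}-P_*y\|_\Omega=o_p(1)$.

(ii) Choose $\beta\in(\max\{1/2,\beta_0\},1)$ with $2\beta(1-\beta)B^{-6}>\limsup\kappa/L^2$. Comparing $\hat r$ with $d^{-\beta}$ and using Lemma A.6(i), we get

$$G(\hat r)\ge G(\hat r)-\kappa N(\hat r)\ge d^{\beta-o_p(1)}. \tag{A.5}$$

By (A.1), $N(\hat r)\ge1$ whp. Lemmas A.4(i) and A.5 then give $N(\hat r)\ge G(\hat r)/L^2\ge\sqrt d$ whp. ∎

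Corollary 3.1 is the special case $\kappa=\log n$.

### Proof of Theorem 3.2

Since $b<c^*$, we have $\beta_b>\max\{1/2,\beta_0\}$. Under either hypothesis, (A.5) holds for every $\beta$ strictly between these two numbers. Hence both $G(\hat r)$ and $N(\hat r)$ are at least $d^{\beta_b-o_p(1)}$.

If $b=0$, the matching upper bound on $N(\hat r)$ is trivial. If $b>0$, Lemma A.5 shows that whp $G(r)-\kappa N(r)<0$ for all $r\le d^{-\beta_b-\epsilon}$. Hence $N(\hat r)\le N(d^{-\beta_b-\epsilon})=d^{\beta_b+\epsilon+o_p(1)}$. This proves the first assertion.

Lemma A.5 now gives $\|P_{\hat r}z\|_\Omega^2\le d^{\beta_b+o_p(1)}$. By Lemma A.4,

$$
\frac{G(\hat r)}{2\|P_{\hat r}z\|_\Omega}\le\|\hat\mu_{\hat r}-\mu\|_\Omega\le\|P_{\hat r}z\|_\Omega+o(1),
$$

which proves the second. ∎

### Proof of Theorem 3.3

Suppose first that $\kappa=o(L\sqrt{\log L})$. Take $r=c_0L/d$, with $c_0$ so small that $r\rho_g(0)\le L/2$ for all $g$. Lemma A.3(i) gives $N(r)\asymp d/(L\sqrt{\log L})$, so $\kappa\dim V_r=o_p(d)$.

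Fix an integer $J$. Apply Lemma A.3(iii) with $\beta=1$ and $\delta=1/2$ at the points $a=i/J$, $1\le i\le J^2$. With the resulting sets, form the staircase

$$v=J^{-1}\sum_{g,i}\big(1_{S_{g,i}^+}-1_{S_{g,i}^-}\big)\in V_r.$$

Then $\tau v^TWv=o_p(d)$. Also $|z_j-v_j|\le2/J$ if $|z_j|\le J$, and $|z_j-v_j|\le|z_j|$ otherwise. Since $E\{z_j^2I(|z_j|>J)\}\le3B^2/J^2$, we have $\|z-v\|_\Omega^2=O_p(d/J^2)$ with constants free of $J$.

As $J$ is arbitrary, Lemma A.4(iii) shows that the minimum of (2.1) is $o_p(d)$. Hence $\|y-\hat\mu_{\hat r}\|_\Omega^2=o_p(d)$, and $\|\hat\mu_{\hat r}-\mu\|_\Omega^2\sim\|z\|_\Omega^2$ in probability.

Now suppose that $\kappa/(L\sqrt{\log L})\to\infty$. Comparison with $r=L$ gives $\kappa N(\hat r)\le2d$ whp. Fix a large $C_1$ and put $r_1=C_1L/d$. Since $N(r_1)\asymp d/(L\sqrt{\log L})$, we have $\hat r>r_1$ whp.

At $r_1$, Lemma A.3(ii) leaves at most $Cd/C_1$ indices outside the central blocks, where $C$ does not depend on $C_1$. By (A.3),

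$$\|P_{\hat r}z\|_\Omega^2\le\|P_{r_1}z\|_\Omega^2\le Cd(\log C_1)/C_1.$$

If $N(\hat r)\ge1$, Lemma A.4(ii) bounds $\|\hat\mu_{\hat r}-\mu\|_\Omega$ by $\|P_{\hat r}z\|_\Omega+o(1)$. If $N(\hat r)=0$, this error is $O_p(1)$ by (A.1) and Lemma A.4(iii). Let $C_1\to\infty$. ∎

### Proof of Corollary 3.2

Put $\tilde z=\sqrt n(x-\theta^*)$. The algebra in Lemmas A.4 and A.6(ii) applies to $\tilde z$ and $\hat\Omega$. The remaining arguments use the distribution of $z$ through its maximum, its spacings and its linear forms. The maximum is clearly unaffected, and we check the other two. Index sets continue to be defined through $z$.

Lemma A.3 is used only at thresholds $r\ge1/d$, and every pairwise distance changes by $o_p(1/d)$. Part (i) therefore persists by monotonicity and Lemma A.1(i). Part (ii) for $\tilde z$ follows from part (ii) for $z$, applied with $\delta/2$ and $(1-\delta/4)r$. In part (iii) the same empty cell still separates $S$, and the weights across it change by a factor $1+o_p(1)$.

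Next, $\|\hat\Omega\tilde z-\Omega z\|=o_p(1)$, and $\|v\|_{\hat\Omega}=\{1+o_p(1)\}\|v\|_\Omega$ uniformly in $v$. The norm of the projection of $z$ onto a subspace $V$ equals $\sup_{v\in V}v^T\Omega z/\|v\|_\Omega$. Uniformly over subspaces, it therefore changes only by a factor $1+o_p(1)$ and an additive $o_p(1)$. This preserves (A.3) and the estimates of $\|z\|_\Omega$ and $\|P_*z\|_\Omega$.

The same two bounds preserve the estimate of $v^T\Omega z$ in Lemma A.6(i) and that of $\|z-v\|_\Omega$ in the proof of Theorem 3.3. ∎
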